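# A Short Proof of the Tracking Theorem for Dynamic Power Allocation via ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** When supply and demand in a power grid change as fast as an allocation algorithm iterates, the algorithm lags behind the optimum. Maros and Jaldén bounded this lag for an ADMM scheme whose allocations are always feasible. We give a short, self-contained proof of their theorem. The primal and dual errors span a parallelogram, and we measure them by the mean length of its diagonals. Tracking then follows from two inner-product inequalities and the triangle inequality. The proof applies to every step size and improves the constants. Two examples determine the worst-case error of the local iterates, and show that the printed theorem needs a step-size condition and a missing square.

## I. Introduction

Renewable generation can change so quickly that a dispatch algorithm completes only one iteration per problem instance. For this setting, Maros and Jaldén [1] proposed a version of the alternating direction method of multipliers (ADMM) that respects the power balance and the users' limits at all times. Their main theorem bounds its asymptotic distance from the moving optimum.

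The proof in [1] imports the linear convergence theorem of Deng and Yin [2] and adds the drift as in [3]. It also uses a constraint qualification to make the multipliers unique, and a separate expansion to bound the feasible iterate. Cao and Liu [4] derive the contraction in the same quadratic norm directly, for differentiable strongly convex blocks, in about thirty numbered lines. Another route rewrites ADMM as Douglas–Rachford splitting [5], invokes the contraction theorem of Giselsson and Boyd [6], and tracks the moving fixed point as in Simonetto [7]. The drift and both errors must then be translated between the two sets of variables.

We work directly with the ADMM iterates and change the norm in which their error is measured. The tracking recursion becomes the single line (13), and both error bounds are read off from it. No convergence theorem, constraint qualification, conjugate function or fixed-point reformulation is used.

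The simplification lies in this norm, which we have not seen used for the purpose. The other ingredients are known. Our two inequalities express the contractivity of a reflected proximal map [6] and the nonexpansiveness of a reflected projection [5], and the resulting rate is that of [6]. The textbook inequality (6) was applied to ADMM in [8]. The identity between multipliers and gradients appears in [2], [4], and the addition of drift to a contraction follows [3].

## II. Problem Formulation and Algorithms

There are $N$ users and $R$ suppliers. At time $k$, user $i$ is allocated $p_i\in\mathbb R^R$ and has a cost, or negative utility, $f_i(p_i,k)$. With $p=(p_1,\dots,p_N)$, the problem is

$$
\min_{p\in\mathcal P^{[k]}} f^{[k]}(p),\qquad f^{[k]}(p)\triangleq\sum_{i=1}^N f_i(p_i,k), \tag{1}
$$

where

$$
\mathcal P^{[k]}\triangleq\Big\{p:\ \underline p_i^{[k]}\le p_i\le\overline p_i^{[k]}\ \text{for all } i,\quad \sum_{i=1}^N p_i=P^{[k]}\Big\}.
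$$

A copy $q$ of the allocation separates the objective from the constraints:

$$
\min_{p,q}\ f^{[k]}(p)\quad\text{s.t.}\quad q\in\mathcal P^{[k]},\quad p=q. \tag{2}
$$

**Algorithm 1** (ADMM with feasible iterates; Algorithm 2 of [1]). Fix $\rho>0$ and any $p^{[0]},\lambda^{[0]}$. For $k\ge0$, compute

$$
q^{[k+1]}=\operatorname*{argmin}_{q\in\mathcal P^{[k+1]}}\big\|q-p^{[k]}-\lambda^{[k]}/\rho\big\|^2, \tag{3}
$$

$$
p^{[k+1]}=\operatorname*{argmin}_{p}\ f^{[k+1]}(p)+\langle\lambda^{[k]},p\rangle+\frac\rho2\|p-q^{[k+1]}\|^2, \tag{4}
$$

$$
\lambda^{[k+1]}=\lambda^{[k]}+\rho\,(p^{[k+1]}-q^{[k+1]}). \tag{5}
$$

The listing in [1] has $q^{[k]}$ in (4). We read this as a misprint, since $q^{[0]}$ is never defined there and the analysis concerns standard ADMM.

Steps (4) and (5) are local to each user. The projection (3) separates over the $R$ suppliers. For one supplier's coordinate, let $v_i$ be user $i$'s entry of $p^{[k]}+\lambda^{[k]}/\rho$, let $I_i$ be its allowed interval, and let $P$ be the supply.

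**Algorithm 2** (Cooperative projection; Algorithm 3 of [1], with typographical slips corrected).

1. User $i$ finds the point $t_i\in I_i$ nearest to $v_i$ and sets $m_i=t_i-v_i$.
2. The operator computes $d=P-\sum_i t_i$ and broadcasts its sign. If $d=0$, the output is $t$.
3. Otherwise, the users in $\mathcal T=\{i:m_id\ge0\}$ report $m_i$ and how far they can move from $t_i$ in the direction of $d$.
4. The operator minimizes $\sum_{i\in\mathcal T}(\Delta_i+m_i)^2$ subject to $\sum_{i\in\mathcal T}\Delta_i=d$, $\ \Delta_id\ge0$ and $t_i+\Delta_i\in I_i$.
5. Users in $\mathcal T$ output $t_i+\Delta_i$, and the others output $t_i$.

## III. Tracking Statement

The assumptions are those of [1].

**Assumption 1** (Curvature). Each $f_i(\cdot,k)$ is $\sigma$-strongly convex with an $L$-Lipschitz gradient, where $0<\sigma\le L$.

**Assumption 2** (Feasibility). Each $\mathcal P^{[k]}$ is nonempty, and $\sum_i\underline p_i^{[k]}<P^{[k]}<\sum_i\overline p_i^{[k]}$.

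**Assumption 3** (Drift). The solution $p^{\star[k]}=q^{\star[k]}$ of (2) and the multiplier $\lambda^{\star[k]}$ of the constraint $p=q$ satisfy, for all $k$,

$$
\|p^{\star[k]}-p^{\star[k+1]}\|\le\Delta p^\star,\qquad \|\lambda^{\star[k]}-\lambda^{\star[k+1]}\|\le\Delta\lambda^\star .
$$

**Assumption 4** (Connectivity). Every user can communicate with the operator.

Assumption 1 enters through a standard fact [9, Theorem 2.1.12]. If $\varphi$ is $\mu$-strongly convex with an $\ell$-Lipschitz gradient, and $z=\nabla\varphi(u+x)-\nabla\varphi(u)$, then

$$
\langle z-\mu x,\ z-\ell x\rangle\le0. \tag{6}
$$

Indeed, for $\varphi\in C^2$ we have $z=Hx$, where the averaged Hessian $H$ is symmetric with spectrum in $[\mu,\ell]$. Thus $(H-\mu I)(H-\ell I)\preceq0$. Mollification gives the general case.

We do not need the strict inequalities in Assumption 2, and Assumption 4 only allows Algorithm 2 to run. The next lemma shows that Assumption 3 is unambiguous.

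**Lemma 1.** *The multiplier is unique and equals $\lambda^{\star[k]}=-\nabla f^{[k]}(p^{\star[k]})$. It satisfies $\langle\lambda^{\star[k]},q-p^{\star[k]}\rangle\le0$ for all $q\in\mathcal P^{[k]}$.*

*Proof.* A vector $\lambda$ is a multiplier exactly when $(p^{\star[k]},p^{\star[k]})$ minimizes $f^{[k]}(p)+\langle\lambda,p-q\rangle$ over all $p$ and all $q\in\mathcal P^{[k]}$. Minimality in $p$ is the stated formula. Minimality in $q$ is the stated inequality, which for this $\lambda$ is the first-order optimality condition of (1). ∎

Define the constants of [1],

$$
g\triangleq\sqrt{\rho(\Delta p^\star)^2+(\Delta\lambda^\star)^2/\rho},\qquad \delta_{\max}\triangleq\sqrt{\sigma/L},
$$

$$
c_1\triangleq\frac{g}{\sqrt{1+\delta_{\max}}-1},\qquad c_2\triangleq3c_1^2+\frac{g^2}{\rho}+\frac{3c_1g}{\sqrt\rho},
$$

and put $\gamma\triangleq g/\sqrt\rho$ and $\delta\triangleq\min\{\sigma/\rho,\ \rho/L\}\in(0,1]$.

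**Theorem 1.** *Let Assumptions 1–4 hold, and run Algorithm 1 with (3) computed by Algorithm 2. For every $\rho>0$, each $q^{[k]}$ is feasible, and*

$$
\limsup_{k\to\infty}\|p^{[k]}-p^{\star[k]}\|\le\frac\gamma\delta,\qquad
\limsup_{k\to\infty}\|q^{[k]}-q^{\star[k]}\|\le\frac\gamma\delta+\gamma. \tag{7}
$$

*In particular, if*

$$
\delta\sqrt\rho\ \ge\ \sqrt{1+\delta_{\max}}-1, \tag{8}
$$

*then*

$$
\limsup_{k\to\infty}\|p^{[k]}-p^{\star[k]}\|\le c_1,\qquad
\limsup_{k\to\infty}\|q^{[k]}-q^{\star[k]}\|^2\le c_2. \tag{9}
$$

The theorem printed in [1] is (9) without the square and without a condition on $\rho$. Section IV shows that either omission makes it false. The square does appear in the proof in [1]. That proof also uses the rate $\delta_{\max}$, which [2] provides at $\rho=\sqrt{\sigma L}$, and it controls $\sqrt\rho\,\|p^{[k]}-p^{\star[k]}\|$. It therefore supports (9) for $\rho=\sqrt{\sigma L}\ge1$.

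Condition (8) covers this case and more. It holds whenever $\rho=\sqrt{\sigma L}\ge1/4$, because then $\delta=\delta_{\max}$ and $\sqrt{1+\delta}-1\le\delta/2$. It also holds in the experiment of [1], where $\sigma=L=2$ and $\rho=10$.

*Proof.* Part 1 proves the bounds. Part 2 checks that Algorithm 2 computes (3), which gives feasibility.

*Part 1.* The mean length of the diagonals,

$$
D(x,y)\triangleq\tfrac12\big(\|x+y\|+\|x-y\|\big),
$$

is a norm on pairs of vectors. By the triangle inequality and the parallelogram law,

$$
\max\{\|x\|,\|y\|\}\le D(x,y)\le\sqrt{\|x\|^2+\|y\|^2}. \tag{10}
$$

Set $x_k=p^{[k]}-p^{\star[k]}$, $\ y_k=(\lambda^{[k]}-\lambda^{\star[k]})/\rho$ and $E_k=D(x_k,y_k)$.

*The local step.* For $k\ge1$, (4) and (5) give $\lambda^{[k]}=-\nabla f^{[k]}(p^{[k]})$. Apply (6) to $f^{[k]}/\rho$ with $\mu=\delta$, $\ell=1/\delta$, $u=p^{\star[k]}$ and $x=x_k$. By Lemma 1, $z=-y_k$, so

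$$
\langle\delta x_k+y_k,\ x_k+\delta y_k\rangle\le0 .
$$

The sum of these two vectors is thus no longer than their difference: $(1+\delta)\|x_k+y_k\|\le(1-\delta)\|x_k-y_k\|$. Since the two diagonals have total length $2E_k$, this says

$$
\|x_k+y_k\|\le(1-\delta)E_k,\qquad \|x_k-y_k\|\ge(1+\delta)E_k. \tag{11}
$$

*The projection step.* Fix $k\ge0$ and measure errors from the new optimum:

$$
x=p^{[k]}-p^{\star[k+1]},\quad y=(\lambda^{[k]}-\lambda^{\star[k+1]})/\rho,\quad e=q^{[k+1]}-p^{\star[k+1]}.
$$

Assumption 3 and (10) give $D(x-x_k,\,y-y_k)\le\gamma$. Optimality in (3) gives $\langle p^{[k]}+\lambda^{[k]}/\rho-q^{[k+1]},e\rangle\ge0$, and Lemma 1 gives $\langle-\lambda^{\star[k+1]}/\rho,e\rangle\ge0$. Adding these two inequalities yields $\|e\|^2\le\langle x+y,e\rangle$, or equivalently

$$
\|2e-(x+y)\|\le\|x+y\|. \tag{12}
$$

*The recursion.* By (5),

$$
x_{k+1}-y_{k+1}=e-y=\tfrac12\big(2e-(x+y)\big)+\tfrac12(x-y).
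$$

Hence (11), (12) and the triangle inequality give

$$
\boxed{(1+\delta)E_{k+1}\le\|x_{k+1}-y_{k+1}\|\le D(x,y)\le E_k+\gamma.} \tag{13}
$$

By induction, $E_k\le\gamma/\delta+(1+\delta)^{-k}E_0$. The first bound in (7) follows because $\|x_k\|\le E_k$. The second follows because, for $k\ge1$, (12) and (11) give

$$
\|e\|\le\|x+y\|\le\|x_k+y_k\|+2\gamma\le(1-\delta)E_k+2\gamma .
$$

Finally, (8) implies $\gamma/\delta\le c_1$, and $(c_1+\gamma)^2\le3c_1^2+3c_1\gamma+\gamma^2=c_2$. This proves (9).

*Part 2.* Fix a supplier, use the notation of Algorithm 2, and let $q$ be the exact projection of $v$. If $q_i>t_i$, then $t_i$ is not the upper end of $I_i$, so $v_i\le t_i<q_i$. Likewise, $q_j<t_j$ implies $q_j<t_j\le v_j$. These cannot both occur, since a small transfer from $i$ to $j$ would keep $q$ feasible and bring it closer to $v$.

The differences $q_i-t_i$ sum to $d$. Therefore $q=t$ if $d=0$. Otherwise, each nonzero difference has the sign of $d$ and belongs to a user in $\mathcal T$. Step 4 thus minimizes $\|\cdot-v\|^2$, up to a constant, over a subset of the feasible set that contains $q$. Its output is $q$. ∎

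The primal–dual estimate used inside the proof in [1] also follows. By (10), the weighted error $\sqrt{\rho\|x_k\|^2+\rho\|y_k\|^2}$ has limit superior at most $\sqrt2\,g/\delta$. This is at most $c_1$ whenever $\rho=\sqrt{\sigma L}$.

## IV. Worst-Case Examples

This section is not needed for the proof. It justifies the two corrections and finds the best constant for $p^{[k]}$. In both examples $P^{[k]}=0$, and $\gamma>0$ is arbitrary.

*Example 1 (Moving allocation).* Let $N\ge2$, and let $w$ be a unit vector with $\sum_iw_i=0$. Take $f^{[k]}(p)=\frac\sigma2\|p-k\gamma w\|^2$ and box limits $\pm(k+\rho/\sigma)\gamma$. Then $p^{\star[k]}=k\gamma w$ and $\lambda^{\star[k]}=0$, so $g=\sqrt\rho\,\gamma$. Substitution in (3)–(5) shows that

$$
p^{[k]}=q^{[k]}=(k-\rho/\sigma)\gamma w,\qquad\lambda^{[k]}=\rho\gamma w
$$

is a trajectory. Both errors equal $\rho\gamma/\sigma$.

For $\rho\ge\sqrt{\sigma L}$ this is $\gamma/\delta$, so in that range (8) is necessary for (9) to hold on all instances. Moreover, the error is linear in $\gamma$, while $c_2$ is quadratic. The unsquared bound by $c_2$ therefore fails for small $\gamma$, whatever $\sigma$, $L$ and $\rho$ are.

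*Example 2 (Moving price).* Let $w$ be a unit vector with $w_1=\dots=w_N$. Take box limits $\pm1$ and

$$
f^{[k]}(p)=\tfrac{h_k}2\|p\|^2-k\rho\gamma\langle w,p\rangle,
$$

where $h_k=\sigma$ if $k$ is a perfect square and $h_k=L$ otherwise. Then $p^{\star[k]}=0$ and $\lambda^{\star[k]}=k\rho\gamma w$, so again $g=\sqrt\rho\,\gamma$. Started from zero, the algorithm gives $q^{[k]}=0$, $p^{[k]}=\xi_kw$ and $\lambda^{[k]}=(k\rho\gamma-h_k\xi_k)w$, where

$$
(\rho+h_{k+1})\,\xi_{k+1}=h_k\xi_k+\rho\gamma .
$$

The sequence $\xi_k$ is bounded by Theorem 1. Between squares, $\xi_k-\gamma$ shrinks by the factor $L/(\rho+L)$ at each step. Hence $\xi_{n^2-1}\to\gamma$ and $\xi_{n^2}\to\gamma(\rho+L)/(\rho+\sigma)$.

The proof in [1] names the step size $\rho=\sqrt{\sigma L/(NR)}$. For $\sigma=1$ and $L=NR=100$, this is $\rho=1$. The error above then has limit superior at least $50.5\,g$, whereas $c_1<21\,g$. So this choice of $\rho$ cannot replace condition (8).

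These examples are the worst possible for $p^{[k]}$. For $k\ge1$, strong convexity gives $\langle x_k,x_k-y_k\rangle\ge(1+\sigma/\rho)\|x_k\|^2$, and (13) gives $\|x_k-y_k\|\le E_{k-1}+\gamma$. Therefore

$$
\limsup_{k\to\infty}\|p^{[k]}-p^{\star[k]}\|\le\frac{1+1/\delta}{1+\sigma/\rho}\,\gamma=\max\Big\{\frac\rho\sigma,\ \frac{\rho+L}{\rho+\sigma}\Big\}\gamma. \tag{14}
$$

Examples 1 and 2 attain the two terms. Thus (14) yields the bound $c_1$ of [1] for every triple $(\sigma,L,\rho)$ for which that bound is true in general.

The examples are time-varying counterparts of those in [6, Section 3.2], and the factor $1+\sigma/\rho$ appears in [6, Corollary 1]. Tight tracking examples for gradient methods are given in [10].

## V. Conclusions

Measuring the primal–dual error by the mean length of two diagonals reduces the tracking theorem of [1] to the recursion (13). The argument holds for every step size. For $\rho=\sqrt{\sigma L}\ge1$ it improves $c_1$ by a factor of at least two, and one further line gives the exact worst case for the local iterates. We do not claim that the constant for the feasible iterates is optimal.
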